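# Efficiency of Kuhn-Tucker points and pseudoinvexity of finite order in nonsmooth vector optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the locally Lipschitz vector optimisation problems in $\mathbb R^n$, with inequality, equality and set constraints, for which a Kuhn-Tucker point is efficient. Kuhn-Tucker points are defined by Clarke subdifferentials and positive multipliers for the objectives. The closedness and smoothness assumptions in a theorem of Sach, Lee and Kim are removed by replacing their single direction with a finite set of directions. The number of directions needed in the worst case is exactly $1,3,5$ for $n=1,2,3$ and $3\cdot2^{n-2}$ for $n\ge4$.

## 1. Introduction

When several criteria are minimised together, one looks for feasible points at which no criterion can be improved without worsening another. We study such points for the problem (VOP):

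$$\text{Minimise } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to}$$
$$g_j(x)\le0\ \ (j=1,\dots,k),\qquad h_s(x)=0\ \ (s=1,\dots,l),\qquad x\in S.$$

All the functions are locally Lipschitz on $\mathbb R^n$, the set $S$ is closed, and $S_1$ denotes the feasible set. A point $x\in S_1$ *dominates* $x_0\in S_1$ if $f_i(x)\le f_i(x_0)$ for all $i$ and $f(x)\ne f(x_0)$. An undominated point of $S_1$ is *efficient*. The question is for which problems the Kuhn-Tucker conditions guarantee efficiency.

For smooth scalar programs with inequality constraints, Hanson [6] gave a sufficient condition, now called invexity, and Martin [10] weakened it to a necessary and sufficient one. Versions for differentiable vector problems appear in [12] and [2]. Antczak and Studniarski [1] relate critical points of Lipschitz problems with cone constraints to cone efficiency under pseudoinvexity hypotheses.

The result closest to ours is that of Sach, Lee and Kim [15, Theorem 4.1]. They call (VOP) KT-pseudoinvex-infine at $x_0$ if, whenever $x_0$ is dominated, one direction improves the objectives and respects the constraints to first order. They show that this property is equivalent to the implication "if $x_0$ is a Kuhn-Tucker point then it is efficient", provided that $h$ is of class $C^1$ and certain cones are closed. A second version, in which the direction depends on the subgradients, also requires closedness. None of these assumptions can simply be deleted (Remark 4.2).

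Our purpose is to obtain a characterisation which needs none of them. We allow finitely many directions, fixed before any subgradients or multipliers are chosen. Theorem 4.1 shows that the resulting property is always equivalent to the above implication, and that the number of directions required in the worst case is

$$\nu(1)=1,\qquad \nu(2)=3,\qquad \nu(3)=5,\qquad \nu(n)=3\cdot2^{n-2}\quad(n\ge4).\tag{1.1}$$

This bound holds however many objectives and constraints there are. If $h$ is of class $C^1$, the optimal number is $n$. If the closedness assumption of [15] also holds, one direction suffices and we recover the result of [15].

The proof rests on an alternative theorem, established in Section 3, which uses two known ideas. The first is to cut a convex cone by successive supporting hyperplanes. This is the facial reduction of Borwein and Wolkowicz [3]; see [8] for certificates of infeasibility, [11] for the lexicographic description of faces and [16] for subdifferential calculus. Our upper bound $n$ for smooth $h$ is essentially this argument. The second is to split a system according to the signs of its multipliers, as is done for interval equations [14] and for $L$-matrices [4, 7]. In particular, Definition 3.1 is an analogue of the criterion for $L$-matrices in terms of unisigned columns.

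With $l_0$ nonsmooth equalities, these two ideas give $n2^{l_0}$ directions. The new points here are the bound independent of $l_0$ and its exact value. The key observation is that a face of small dimension which still has to be cut is shared by exponentially many sign choices, so that one direction can be used for all of them.

## 2. Preliminaries

For vectors, $a\le b$ and $a<b$ are understood componentwise, and $a\lneq b$ means that $a\le b$ and $a\ne b$. The unit coordinate vectors are denoted by $e_1,e_2,\dots$. For $X\subset\mathbb R^n$ we put

$$X^-=\{\eta:\langle x,\eta\rangle\le0\ \ \forall x\in X\},\qquad X^\perp=\{\eta:\langle x,\eta\rangle=0\ \ \forall x\in X\}.$$

We write $\operatorname{co}X$, $\operatorname{cone}X$ and $\operatorname{sp}X$ for the convex hull, the convex cone and the subspace generated by $X$, and $\operatorname{ri}X$ for the relative interior. Cones contain the origin and need not be closed. An empty sum of sets is $\{0\}$. A *face* of a convex cone $G$ is a convex cone $F\subset G$ such that $x,y\in G$ and $x+y\in F$ imply $x,y\in F$.

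For a locally Lipschitz function $\varphi$, the Clarke subdifferential $\partial\varphi(x_0)$ is nonempty, convex and compact, and the Clarke directional derivative satisfies

$$\varphi^0(x_0;\eta)=\max_{\xi\in\partial\varphi(x_0)}\langle\xi,\eta\rangle.$$

The set $\partial\varphi(x_0)$ is a singleton if $\varphi$ is of class $C^1$. It is the subdifferential of convex analysis if $\varphi$ is convex near $x_0$. The Clarke tangent and normal cones $T_S(x_0)$ and $N_S(x_0)$ are closed convex cones, polar to each other. These facts can be found in [5].

**LEMMA 2.1.** *Let $G,G_1,\dots,G_p$ be convex cones in $\mathbb R^n$.*

1. *If $a_s\in\operatorname{ri}G_s$ and $\sum_s z_sa_s=0$ with every $z_s\ne0$, then $\sum_s(\operatorname{sign}z_s)G_s$ is a subspace, and hence contains every $G_s$.*
2. *If $G$ is not a subspace, then $G^-\setminus G^\perp\neq\emptyset$.*
3. *A face $F$ of $G$ with $\dim F=\dim G$ equals $G$.*

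**PROOF.** A convex cone is a subspace if and only if the origin is in its relative interior. Hence (1) follows from the additivity of relative interiors [13, Corollary 6.6.2], and (2) from proper separation [13, Theorem 11.3]. For (3), take $x\in\operatorname{ri}F$ and $y\in G$. Then $x-\varepsilon y\in F$ for small $\varepsilon>0$, and $x=(x-\varepsilon y)+\varepsilon y$ gives $y\in F$. ∎

**LEMMA 2.2** (Tucker; see [9, Chapter 2]). *Let $U,V,W$ be matrices with the same number of columns, where $U$ has at least one row. Exactly one of the following systems has a solution:*

- $Ut\lneq0,\quad Vt\le0,\quad Wt=0$;
- $U^T\lambda+V^T\mu+W^Tr=0,\quad \lambda>0,\quad \mu\ge0$.

## 3. An alternative theorem with finitely many directions

Let $B_i$ $(i\in I)$, $C_j$ $(j\in J)$ and $A_s$ $(s\in L)$ be nonempty convex subsets of $\mathbb R^n$, and let $N$ be a convex cone. The set $I$ is finite and nonempty. The sets $J$ and $L$ are arbitrary, and families of multipliers have only finitely many nonzero entries. We consider the system

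$$0\in\sum_{i\in I}\lambda_iB_i+\sum_{j\in J}\mu_jC_j+\sum_{s\in L}r_sA_s+N,\qquad\lambda_i>0,\quad\mu_j\ge0,\quad r_s\in\mathbb R.\tag{3.1}$$

**DEFINITION 3.1.** A *sample* is a set

$$X=\{u_i:i\in I\}\cup\{\mu_jv_j:j\in J\}\cup\{r_sw_s:s\in L\}\cup\{y\},$$

where $u_i\in B_i$, $v_j\in C_j$, $w_s\in A_s$, $y\in N$, $\mu_j\ge0$ and $r_s\in\mathbb R$. A vector $\eta$ *serves* $X$ if $\eta\in X^-\setminus X^\perp$, that is, if its inner products with the elements of $X$ are all nonpositive and one of them is negative. A finite set $E\subset\mathbb R^n$ is a *test set* if every sample is served by some element of $E$.

We first work with cones. Let $K,D_1,\dots,D_q$ be convex cones, where $q\ge0$. For each sign vector $\sigma\in\{-1,1\}^q$ put

$$K_\sigma=K+\sum_{s=1}^q\sigma_sD_s.$$

We call $(K;D_1,\dots,D_q)$ *admissible* if $K$ contains every $B_i$ and

$$-\sum_{i\in I}u_i\notin K_\sigma\qquad\text{for all }\sigma\text{ and all }u_i\in B_i.\tag{3.2}$$

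An admissible system is fixed in Lemmas 3.1–3.4.

Given a finite set $E\subset\mathbb R^n$, call a set $X$ *neutral* if $E\cap X^-\subset X^\perp$. Let $F_\sigma(E)$ be the union of all neutral subsets of $K_\sigma$. We say that $\sigma$ is *unsettled* if $F_\sigma(E)$ meets every $B_i$, and *settled* otherwise.

**LEMMA 3.1.**

1. *$F_\sigma(E)$ is neutral and is a face of $K_\sigma$.*
2. *If $E\subset E'$, then $F_\sigma(E')\subset F_\sigma(E)$. If moreover $\eta\in E'\cap F_\sigma(E)^-$, then $F_\sigma(E')\subset\eta^\perp$.*
3. *If $F_\sigma(E)\subset K_\tau$, then $F_\sigma(E)\subset F_\tau(E)$.*

**PROOF.** The set $\{0\}$ is neutral, and so are any union of neutral sets and the convex cone generated by a neutral set. Thus $F=F_\sigma(E)$ is a convex cone and is the largest neutral subset of $K_\sigma$. This gives (3).

Let $x,y\in K_\sigma$ and $x+y\in F$. If $\eta\in E$ is nonpositive on $F\cup\{x,y\}$, it vanishes on $F$, hence at $x+y$, and hence at both $x$ and $y$. So $F\cup\{x,y\}$ is neutral and $x,y\in F$. This proves (1).

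A set which is neutral for $E'$ is neutral for $E$. This gives the first assertion of (2), and the second follows from the neutrality of $F_\sigma(E')$. ∎

In particular, a settled sign vector stays settled when $E$ is enlarged. For a cone $F$ put

$$\Sigma(F)=\{\tau\in\{-1,1\}^q:F\subset K_\tau\}.$$

**LEMMA 3.2.** *Let $\sigma$ be unsettled and $F=F_\sigma(E)$.*

1. *$F$ is not a subspace. If $M\subset K$ is a subspace and $\delta=\dim F-\dim M$, then $\delta\ge1$ and $|\Sigma(F)|\ge2^{q+1-\delta}$.*
2. *Suppose that $\dim F\le q$ and that $\Sigma(F)$ consists of two elements $\sigma,\sigma'$. Put $\Delta=\{s:\sigma_s\ne\sigma'_s\}$. Then $\sum_{s\in\Delta}(F\cap\sigma_sD_s)$ is a subspace of dimension at least $|\Delta|-1$.*

**PROOF.** (1) Take $u_i\in B_i\cap F$ and put $b=\sum_iu_i\in F$. By (3.2), $-b\notin F$, so $F$ is not a subspace. Put $G_s=F\cap\sigma_sD_s$. Since $F$ is a face containing $0$, we have $M\subset F$ and

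$$F=(F\cap K)+\sum_{s=1}^qG_s.\tag{3.3}$$

Choose $a_s\in\operatorname{ri}G_s$ and let $V=M+\operatorname{sp}\{a_1,\dots,a_q\}\subset\operatorname{sp}F$. Every point of $V$ lies in some $K_\tau$. Hence $-b\notin V$ by (3.2), and $\dim V\le\dim F-1$. It follows that $\delta\ge1$ and that the subspace

$$Z=\Big\{z\in\mathbb R^q:\sum_sz_sa_s\in M\Big\}$$

has dimension $q-(\dim V-\dim M)\ge q+1-\delta$.

For $z\in Z$, let $\tau(z)$ be obtained from $\sigma$ by reversing the signs at the indices with $z_s<0$. By Lemma 2.1(1), with $M$ as one of the cones, the set

$$M+\sum_{z_s\ne0}(\operatorname{sign}z_s)G_s$$

is a subspace. It lies in $K_{\tau(z)}$ and contains every $G_s$ with $z_s\ne0$. The other summands of (3.3) also lie in $K_{\tau(z)}$. Therefore $\tau(z)\in\Sigma(F)$.

There are $\dim Z$ coordinates which take arbitrary values on $Z$. So $\tau(z)$ takes at least $2^{\dim Z}$ values, and

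$$|\Sigma(F)|\ge2^{\dim Z}\ge2^{q+1-\delta}.\tag{3.4}$$

(2) Use the construction above with $M=\{0\}$. By (3.4), $Z$ is a line $\mathbb Rz$. Since $\tau(z),\tau(-z)\in\{\sigma,\sigma'\}$, each of the disjoint sets $\{s:z_s<0\}$ and $\{s:z_s>0\}$ is empty or equal to $\Delta$. We may therefore assume that $z\ge0$ and that its support is $\Delta$. Then $\sum_{s\in\Delta}G_s$ is a subspace. It contains the vectors $a_s$ $(s\in\Delta)$, which have rank $|\Delta|-1$. ∎

We enlarge $E$ by the following *reduction procedure*. Among the cones $F_\sigma(E)$ with $\sigma$ unsettled, choose a cone $F$ which has the largest dimension and, subject to this, is maximal under inclusion. Add to $E$ a vector of $F^-\setminus F^\perp$, which exists by Lemmas 3.2(1) and 2.1(2). Repeat while some sign vector is unsettled. We call $\dim F$ the *level* of the step and $\Sigma(F)$ its *class*. Levels do not increase during the procedure.

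**LEMMA 3.3.** *Suppose that $\omega$ sign vectors are unsettled when the procedure starts, and let $M\subset K$ be a subspace.*

1. *Just before a step with cone $F$, every $\tau\in\Sigma(F)$ is unsettled and has $F_\tau(E)=F$. Steps of the same level have disjoint classes.*
2. *All levels exceed $\dim M$, and there are at most $\omega\min\{1,2^{\delta-1-q}\}$ steps of level $\dim M+\delta$. In particular, the procedure ends with all sign vectors settled.*

**PROOF.** If $\tau\in\Sigma(F)$, then $F\subset F_\tau(E)$ by Lemma 3.1(3). So $\tau$ is unsettled, and $F_\tau(E)=F$ by the choice of $F$. After the step, $\dim F_\tau(E)<\dim F$ by Lemma 3.1(2). Thus $\tau$ belongs to no later class of the same level. This proves (1). Classes are nonempty, so (2) follows from (1) and Lemma 3.2(1). ∎

Starting from $E=\emptyset$ and taking $M=\{0\}$, we settle all sign vectors with at most

$$\beta(n,q):=\sum_{\delta=1}^n2^{\min\{q,\delta-1\}}=2^q(n-q+1)-1\qquad(0\le q\le n-1)\tag{3.5}$$

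vectors. The number $\beta(n,q)$ is nondecreasing in $q$. For $q=n-1$ a finer count is needed.

**LEMMA 3.4.** *If $q=n-1\ge1$, then some set of at most $\nu(n)$ vectors settles all sign vectors.*

**PROOF.** Let $\sigma\ne\sigma'$ and $\Delta=\{s:\sigma_s\ne\sigma'_s\}$. Call $\sigma,\sigma'$ an *opposite pair* if there is $\eta\ne0$ such that $\eta\in K_\sigma^-$, $-\eta\in K_{\sigma'}^-$ and

$$M:=\sum_{s\in\Delta}(\sigma_sD_s\cap\eta^\perp)\ \text{ is a subspace with }\dim M\ge|\Delta|-1.\tag{3.6}$$

Starting from $E=\emptyset$, we proceed in two stages. Each uses at most $3/2$ vectors per sign vector that it settles.

*Stage 1.* As long as there is an opposite pair $\sigma,\sigma'$ with both members unsettled, perform the following round.

Add $\eta$ and $-\eta$ to $E$. Let $\Gamma$ be the set of sign vectors which agree with $\sigma$ on $\Delta$. For $\tau\in\Gamma$, let $\tau'$ be obtained from $\tau$ by reversing the signs on $\Delta$. The cones $K$ and $\sigma_sD_s$ $(s\notin\Delta)$ lie in both $K_\sigma$ and $K_{\sigma'}$, so $\eta$ vanishes on them. Hence $\eta\in K_\tau^-$ and $-\eta\in K_{\tau'}^-$. Since $M=-M$,

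$$K_\tau\cap\eta^\perp=K+M+\sum_{s\notin\Delta}\tau_sD_s=K_{\tau'}\cap\eta^\perp.\tag{3.7}$$

From now on, both $F_\tau(E)$ and $F_{\tau'}(E)$ equal the largest neutral subset of (3.7). Thus $\tau$ is settled if and only if $\tau'$ is.

Let $\omega$ members of $\Gamma$ be still unsettled. If $\omega=0$, the round ends, and two vectors have settled at least $\sigma$ and $\sigma'$.

Suppose that $\omega\ge1$, and put $q'=q-|\Delta|$. The cones $K_\tau$ $(\tau\in\Gamma)$ are those of the admissible system

$$\Big(K+\sum_{s\in\Delta}\sigma_sD_s;\ (D_s)_{s\notin\Delta}\Big).$$

This system has $q'$ free signs, and its first cone contains $M$. Moreover,

$$\dim F_\tau(E)\le n-1=q'+|\Delta|\le\dim M+q'+1\qquad(\tau\in\Gamma).$$

Apply the reduction procedure to this system. By Lemma 3.3 it takes at most $\sum_{\delta=1}^{q'+1}\omega2^{\delta-1-q'}<2\omega$ steps. The whole round therefore uses at most $2\omega+1\le3\omega$ vectors and settles at least $2\omega$ sign vectors.

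*Stage 2.* Let $\omega$ now be the number of sign vectors left unsettled by Stage 1. No two of them form an opposite pair. Apply the reduction procedure to the original system. By Lemma 3.3, the number of steps of level at most $n-2$ does not exceed

$$\sum_{\delta=1}^{n-2}\omega2^{\delta-n}\le\omega/2.\tag{3.8}$$

We show that there are at most $\omega$ steps of levels $n$ and $n-1$ together.

For each step of level $n$, mark one member $\sigma$ of its class and denote the added vector by $\eta_\sigma$. By Lemma 2.1(3) the cone of this step is $K_\sigma$, so $0\ne\eta_\sigma\in K_\sigma^-$. Before the step, $K_\sigma$ is neutral and has dimension $n$. Hence $\eta_\sigma$ is not a positive multiple of a vector added earlier.

Consider a step of level $n-1$ with cone $F$, and suppose that every member of $\Sigma(F)$ is marked. Since $F$ is neutral, the vectors $\eta_\sigma$ $(\sigma\in\Sigma(F))$ lie on the line $F^\perp$. So $|\Sigma(F)|\le2$, while Lemma 3.2(1) gives $|\Sigma(F)|\ge2$. Thus $\Sigma(F)=\{\sigma,\sigma'\}$, and $\eta_{\sigma'}$ is a negative multiple of $\eta:=\eta_\sigma$.

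By Lemma 2.1(3), $F=K_\sigma\cap\eta^\perp$, and so Lemma 3.2(2) yields (3.6). Hence $\sigma,\sigma'$ is an opposite pair of unsettled sign vectors, which is impossible.

Every class of level $n-1$ therefore contains an unmarked sign vector. These classes are disjoint, so there are at most $\omega$ steps of levels $n$ and $n-1$. Together with (3.8), this shows that the two stages use at most $\frac32\cdot2^{n-1}=3\cdot2^{n-2}$ vectors. The lemma is proved for $n\ne3$.

*The case $n=3$.* Here Stage 2 uses at most $\omega+\lfloor\omega/4\rfloor$ vectors. If Stage 1 is empty, the total is at most $5$. If its first round has $|\Delta|=1$, that round settles all four sign vectors with at most $5$ vectors. If its first round has $|\Delta|=2$ and is the only round, the total is at most $3+2$.

In the remaining case there are two rounds, with opposite pairs $\{\sigma,-\sigma\}$ and $\{\tau,-\tau\}$ and data $(\eta,M)$ and $(\bar\eta,\bar M)$. If $\eta$ and $\bar\eta$ are parallel, we may take $\bar\eta=\pm\eta$, and four vectors suffice.

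Otherwise $K$ lies in the line $\eta^\perp\cap\bar\eta^\perp$. Take $b\in\sum_iB_i$. By (3.2), we have $K=\operatorname{cone}\{b\}$ and $b\notin M\cup\bar M$. Since $M$ and $\bar M$ are nonzero,

$$\eta^\perp=\mathbb Rb\oplus M,\qquad\bar\eta^\perp=\mathbb Rb\oplus\bar M,\qquad\mathbb R^3=\mathbb Rb\oplus M\oplus\bar M.$$

Choose $\zeta\in(M+\bar M)^\perp$ with $\langle b,\zeta\rangle=-1$, and take $E=\{\pm\eta,\pm\bar\eta,\zeta\}$. By (3.7) and neutrality, $F_{\pm\sigma}(E)\subset M$ and $F_{\pm\tau}(E)\subset\bar M$. By (3.2), neither subspace meets every $B_i$. So $E$ settles all four sign vectors. ∎

We return to system (3.1). Let $L_0$ be the set of indices $s$ for which $A_s$ is not a singleton, and put

$$l_0=|L_0|,\qquad q_0=\min\{l_0,n-1\},\qquad p(n,l_0)=\min\{\nu(n),\ 2^{q_0}(n-q_0+1)-1\}.\tag{3.9}$$

Thus $p(n,0)=n$, and $p(n,l_0)=\nu(n)$ when $l_0\ge n-1$.

**THEOREM 3.1.** *The following statements are equivalent.*

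- (a) *System (3.1) has no solution.*
- (b) *There is a test set.*
- (c) *There is a test set with at most $p(n,l_0)$ elements.*

**PROOF.** (c) ⇒ (b): This is trivial.

(b) ⇒ (a): A solution of (3.1) gives a sample for which

$$\sum_i\lambda_iu_i+\sum_j\mu_jv_j+\sum_sr_sw_s+y=0$$

with all $\lambda_i>0$. A vector serving this sample has a negative inner product with the left-hand side, which is impossible.

(a) ⇒ (c): We first reduce the number of signs. Put $D_s=\operatorname{cone}A_s$. For a finite set $P\subset L$ let

$$M_P=\sum_{s\in P}(D_s\cup-D_s)=\Big\{\sum_{s\in P}r_sw_s:r_s\in\mathbb R,\ w_s\in A_s\Big\}.$$

Among the sets $P$ for which $M_P$ is a subspace, which include the empty set, choose one with $\dim M_P$ largest. Let $Q=\{s\in L:A_s\not\subset M_P\}$. Then $Q\cap P=\emptyset$.

For no nonempty finite $Q'\subset Q$ is $M_{Q'}$ a subspace, since $M_{P\cup Q'}=M_P+M_{Q'}$ would then be a larger subspace. In particular, $Q\subset L_0$.

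Choose $a_s\in\operatorname{ri}D_s$ for $s\in Q$. Suppose that $\sum_{s\in Q'}z_sa_s=0$ for a nonempty finite $Q'\subset Q$, with all $z_s\ne0$. By Lemma 2.1(1), $\sum_{s\in Q'}(\operatorname{sign}z_s)D_s$ is a subspace containing each $D_s$ $(s\in Q')$. It therefore equals $M_{Q'}$, a contradiction. So the $a_s$ are linearly independent. They do not span $\mathbb R^n$, for otherwise (3.1) would have a solution. Hence $q:=|Q|\le q_0$.

Now put

$$K=\operatorname{cone}\Big(\bigcup_{i\in I}B_i\cup\bigcup_{j\in J}C_j\Big)+M_P+N.$$

The system $(K;(D_s)_{s\in Q})$ is admissible. Indeed, if $-\sum_iu_i\in K_\sigma$, we can collect the terms belonging to each of the convex sets $B_i$ and $C_j$. Since $P\cap Q=\emptyset$, this gives a solution of (3.1) with all $\lambda_i\ge1$.

Some set $E$ of at most $p(n,l_0)$ vectors settles all sign vectors of this system:

- If $n=1$, use (3.5).
- If $q\le n-2$, use (3.5) and the inequalities $\beta(n,q)\le\beta(n,q_0)$ and $\beta(n,q)\le3\cdot2^{n-2}-1\le\nu(n)$.
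- If $q=n-1\ge1$, use Lemma 3.4.

Let $X$ be a sample, and choose $\sigma$ with $\sigma_sr_s\ge0$ for $s\in Q$. Then $X\subset K_\sigma$. If no element of $E$ served $X$, then $X$ would be neutral and hence contained in $F_\sigma(E)$. As $X$ meets every $B_i$, the sign vector $\sigma$ would be unsettled. So $E$ is a test set. ∎

**REMARK 3.1.** The cone $F_\sigma(E)$ can be found by starting with $K_\sigma$ and repeatedly intersecting the current cone $G$ with $\eta^\perp$, where $\eta\in E\cap(G^-\setminus G^\perp)$. Neutral subsets survive each cut, and after at most $n$ cuts the cone is neutral. So the set constructed above contains a facial reduction sequence for every sign vector, and these sequences verify that it is a test set.

The bound can often be lowered under the following closedness assumption.

**(H)** For every $i\in I$ and every $\sigma\in\{-1,1\}^{L_0}$, the cone

$$H_{i,\sigma}=\operatorname{cone}\Big(\bigcup_{i'\ne i}B_{i'}\cup\bigcup_{j\in J}C_j\Big)+\operatorname{sp}\bigcup_{s\notin L_0}A_s+\sum_{s\in L_0}\sigma_s\operatorname{cone}A_s+N$$

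is closed.

**PROPOSITION 3.1.** *Let $J$ and $L$ be finite, let the sets $B_i$ be compact, and suppose that (3.1) has no solution.*

1. *If (H) holds, there is a test set with at most $2^{l_0}$ elements.*
2. *If all the sets $B_i,C_j,A_s$ are polytopes and $N$ is polyhedral, there is a test set with at most $2^{q_0}$ elements.*

**PROOF.** (1) Fix $\sigma$. If $0\in B_i+H_{i,\sigma}$ for every $i$, adding these inclusions and collecting terms gives a solution of (3.1). So for some $i$ the closed convex set $B_i+H_{i,\sigma}$ misses the origin. Strict separation gives $\eta_\sigma\in H_{i,\sigma}^-$ which is negative on $B_i$. This vector serves every sample with $\sigma_sr_s\ge0$ for $s\in L_0$.

(2) Repeat the argument with $L_0$ replaced by the set $Q$ from the proof of Theorem 3.1. Terms can still be collected because $\operatorname{sp}\bigcup_{s\notin Q}A_s=M_P$. The cones involved are finitely generated and hence closed. ∎

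The next three examples provide lower bounds. In each of them $I=\{1\}$, $B_1=\{e_n\}$, $N=\{0\}$, and the other sets are compact. The zero vector is omitted when samples are listed. For a test set $E$ we write $E_0=\{\eta\in E:\eta_n=0\}$. The sample $\{e_n\}$ shows that $E\ne E_0$.

**EXAMPLE 3.1** (no equalities; $n$ vectors are needed). Let $n\ge2$, $L=\emptyset$ and $J=\{1\}$. For $t=1,\dots,n-1$, take the closed unit ball with centre $e_t$ in the subspace $\operatorname{sp}\{e_t,\dots,e_n\}$. Let $C_1$ be the convex hull of these balls. The nonzero elements of $\operatorname{cone}C_1$ are exactly the points $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ for which $x\ne0$ and the first nonzero coordinate of $x$ is positive. Thus $-e_n\notin\operatorname{cone}C_1$, and (3.1) has no solution.

Suppose that $E$ is a test set with $|E_0|\le n-2$. Then there is $x\ne0$, with positive first nonzero coordinate, such that $(x,0)\in E_0^\perp$. Consider the sample $\{e_n,(x,-z)\}$ for large $z$. An element of $E$ with $\eta_n>0$ is positive at the first point, and one with $\eta_n<0$ is positive at the second. The elements of $E_0$ vanish at both. So the sample is not served, a contradiction. Hence $|E|\ge n$.

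**EXAMPLE 3.2** (polytopes; $2^q$ vectors are needed). Let $1\le q\le n-1$, $J=\emptyset$ and

$$A_s=e_s+[-1/(2n),\,1/(2n)]^n\qquad(s=1,\dots,q).$$

If $e_n+\sum_sr_sw_s=0$ with $w_s\in A_s$, then $r\ne0$. For an index $s$ with $|r_s|$ largest, the $s$th coordinate gives $|r_s|\le q|r_s|/(2n)$, which is false. So (3.1) has no solution.

Given a test set $E$, choose each $w_s\in A_s$ orthogonal to no nonzero element of $E$. A vector of $E$ serving $\{e_n,\sigma_1w_1,\dots,\sigma_qw_q\}$ then determines $\sigma$. Hence $|E|\ge2^q$.

**EXAMPLE 3.3** ($\nu(n)$ vectors are needed). Let $n\ge2$, $q=n-1$, $J=\emptyset$ and $L=\{1,\dots,q\}$. Write points of $\mathbb R^n$ as $(x,z)\in\mathbb R^q\times\mathbb R$, and put

$$W_s=\{(x,z):z^2\le x_s\le1,\ \ |x_t|\le x_s/q\ \text{ for }t\ne s\}.$$

For $n\le3$ let $A_s=W_s$.

For $n\ge4$, choose points $c_\sigma=c_{-\sigma}\in\mathbb R^q$, for $\sigma\in\{-1,1\}^q$, so that the $2^{q-1}$ lines $c_\sigma+\mathbb R\sigma$ are pairwise disjoint. This can be done one line at a time, since each new point has only to avoid finitely many two-dimensional planes and $q\ge3$. Put

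$$d_{s,\sigma}=e_s-\frac{\sigma_s}{q}\,\sigma\in\mathbb R^q,\qquad a_{s,\sigma}=\big(d_{s,\sigma},\langle c_\sigma,d_{s,\sigma}\rangle\big),$$
$$A_s=\operatorname{co}\big(W_s\cup\{a_{s,\sigma}:\sigma\in\{-1,1\}^q\}\big).$$

The vector $d_{s,\sigma}$ is the orthogonal projection of $e_s$ onto $\sigma^\perp$. Hence $d_{1,\sigma},\dots,d_{q,\sigma}$ span $\sigma^\perp$, and

$$a_{s,-\sigma}=a_{s,\sigma},\qquad\sum_s\sigma_sa_{s,\sigma}=0.\tag{3.10}$$

*System (3.1) has no solution.* Suppose that $e_n+\sum_sr_sw_s=0$ with $w_s\in A_s$, and choose $\sigma$ with $\sigma_sr_s\ge0$ for all $s$. On $W_s$ we have $\sigma_s\langle\sigma,x\rangle\ge x_s/q$, which is positive except at the origin. For $n\ge4$ we also have

$$\sigma_s\langle\sigma,d_{s,\tau}\rangle=1-\sigma_s\tau_s\langle\sigma,\tau\rangle/q\ge0,$$

with equality only for $\tau=\pm\sigma$. Take the inner product of the assumed equation with $(\sigma,0)$. Every term is nonnegative and so must vanish. If $n\le3$, this forces every $r_sw_s$ to be zero, which is absurd. If $n\ge4$, every $r_sw_s$ is a multiple of $a_{s,\sigma}$, and the inner product of the equation with $(-c_\sigma,1)$ gives $1=0$.

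*Every test set $E$ has $|E_0|\ge2^q$.* Choose $x^s\in\mathbb R^q$ with $x^s_s=1$ and $|x^s_t|\le1/q$ for $t\ne s$, so that $(x^s,0)$ is orthogonal to no nonzero element of $E_0$. We have $(x^s,z)\in\operatorname{cone}W_s$ for every real $z$. So

$$\{e_n,(\sigma_1x^1,-z),\dots,(\sigma_qx^q,-z)\}$$

is a sample. For large $z$, an element of $E$ serving it must be a nonzero vector $(\xi,0)$, as in Example 3.1. Then $\sigma_s\langle x^s,\xi\rangle<0$ for all $s$, so $\xi$ determines $\sigma$. Thus $|E_0|\ge2^q$. Since $E\ne E_0$, we obtain $|E|\ge3$ for $n=2$ and $|E|\ge5$ for $n=3$.

*For $n\ge4$, every test set $E$ has $|E\setminus E_0|\ge2^{q-1}$.* By (3.10), a vector serving the sample $\{e_n,\sigma_1a_{1,\sigma},\dots,\sigma_qa_{q,\sigma}\}$ vanishes at every $a_{s,\sigma}$, and is therefore negative at $e_n$. So it is a positive multiple of a vector $(\xi,-1)$ with $\langle\xi-c_\sigma,d_{s,\sigma}\rangle=0$ for all $s$. This means that $\xi\in c_\sigma+\mathbb R\sigma$. These lines are disjoint, which proves the claim.

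Altogether, $|E|\ge2^q+2^{q-1}=3\cdot2^{n-2}$ for $n\ge4$.

## 4. Kuhn-Tucker points and efficient solutions of nonsmooth problems

We now apply Section 3 to (VOP). Fix $x_0\in S_1$, and put

$$I=\{1,\dots,m\},\qquad J_0=\{j:g_j(x_0)=0\},\qquad L=\{1,\dots,l\}.$$

As in [15], $x_0$ is a *Kuhn-Tucker point* if there are $\lambda_i>0$, $\mu_j\ge0$ and $r_s\in\mathbb R$ such that

$$0\in\sum_{i\in I}\lambda_i\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\sum_{s\in L}r_s\partial h_s(x_0)+N_S(x_0).$$

This is system (3.1) for the data

$$B_i=\partial f_i(x_0),\qquad C_j=\partial g_j(x_0)\ \ (j\in J_0),\qquad A_s=\partial h_s(x_0),\qquad N=N_S(x_0).\tag{4.1}$$

From now on, test sets, assumption (H) and the numbers (3.9) refer to these data. In particular, $l_0=0$ if $h$ is of class $C^1$. We shall consider points

$$u_i\in\partial f_i(x_0),\qquad v_j\in\partial g_j(x_0)\ \ (j\in J_0),\qquad w_s\in\partial h_s(x_0),\qquad y\in N_S(x_0).\tag{4.2}$$

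The symbol $\langle u,\eta\rangle$ stands for the vector $(\langle u_i,\eta\rangle)_{i\in I}$, and similarly for $v$ and $w$.

**DEFINITION 4.1.** Problem (VOP) is *KT-pseudoinvex-infine of order $p$* at $x_0$ if for every $x\in S_1$ dominating $x_0$ there are $\eta_1,\dots,\eta_p\in\mathbb R^n$ with the following property. For all points (4.2), all $\mu_j\ge0$ and all $r_s\in\mathbb R$, some $\eta\in\{\eta_1,\dots,\eta_p\}$ makes the numbers

$$\langle u_i,\eta\rangle,\qquad\mu_j\langle v_j,\eta\rangle,\qquad r_s\langle w_s,\eta\rangle,\qquad\langle y,\eta\rangle$$

nonpositive and not all zero. In other words, $\{\eta_1,\dots,\eta_p\}$ is a test set.

**DEFINITION 4.1′.** Problem (VOP) is *weakly GKT-pseudoinvex-infine* at $x_0$ if for every $x\in S_1$ dominating $x_0$ and all points (4.2) there is $\eta\in\mathbb R^n$ such that $\langle y,\eta\rangle\le0$ and

$$\langle u,\eta\rangle\lneq0,\qquad\langle v,\eta\rangle\le0,\qquad\langle w,\eta\rangle=0.\tag{4.3}$$

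In the terminology of [15], (VOP) is *GKT-pseudoinvex-infine* at $x_0$ if the vector in Definition 4.1′ can be taken in $T_S(x_0)$. It is *KT-pseudoinvex-infine* at $x_0$ if for every $x\in S_1$ dominating $x_0$ there is $\eta\in T_S(x_0)$ with

$$f^0(x_0;\eta)\lneq0,\qquad g^0_{J_0}(x_0;\eta)\le0,\qquad h^0(x_0;\eta)=0,\tag{4.4}$$

where the derivatives are taken componentwise.

**PROPOSITION 4.1.** *If $l_0=0$, then (VOP) is KT-pseudoinvex-infine of order $1$ at $x_0$ if and only if it is KT-pseudoinvex-infine at $x_0$.*

**PROOF.** The set $\{\eta\}$ is a test set exactly when two conditions hold. First, $\eta$ is nonpositive on all the sets $B_i$, $C_j$, $\pm A_s$ and $N$. Second, for every choice of the $u_i$, some $\langle u_i,\eta\rangle$ is negative; this comes from the samples with $\mu=0$, $r=0$ and $y=0$.

The first condition says that $\eta\in T_S(x_0)$, $f^0(x_0;\eta)\le0$, $g^0_{J_0}(x_0;\eta)\le0$ and $h^0(x_0;\eta)=0$. Choosing each $u_i$ to maximise $\langle\cdot,\eta\rangle$ on $B_i$, we see that the second holds exactly when some $f_i^0(x_0;\eta)$ is negative. ∎

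**THEOREM 4.1.** *Let $f,g,h$ be locally Lipschitz, let $S\subset\mathbb R^n$ be closed, and let $x_0\in S_1$. Consider the following statements.*

- (a) *(VOP) is KT-pseudoinvex-infine of some finite order at $x_0$.*
- (a$_p$) *(VOP) is KT-pseudoinvex-infine of order $p$ at $x_0$.*
- (b) *(VOP) is weakly GKT-pseudoinvex-infine at $x_0$.*
- (c) *If $x_0$ is a Kuhn-Tucker point, then it is efficient.*

*Then the following hold.*

1. *Statements* (a), (b) *and* (c) *are equivalent to one another, and to* (a$_p$) *for every $p\ge p(n,l_0)$. In particular, one can always take $p=\nu(n)$, and one can take $p=n$ if $h$ is of class $C^1$.*
2. *If (H) holds, one can take $p=2^{l_0}$. If the subdifferentials in (4.1) are polytopes and $N_S(x_0)$ is polyhedral, one can take $p=2^{\min\{l_0,n-1\}}$.*
3. *For every $n$, the following values of $p$ are the smallest for which* (c) ⇒ (a$_p$) *holds throughout the corresponding class: $\nu(n)$ for all problems; $n$ for problems with $h$ of class $C^1$; and $2^{\min\{l_0,n-1\}}$ for the polyhedral problems of part (2) with given $l_0$. This is so even when $m=1$ and $S=\mathbb R^n$.*

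**PROOF.** (1) Clearly (a$_p$) ⇒ (a).

(a) ⇒ (b): Let $x_0$ be dominated, let $\{\eta_1,\dots,\eta_p\}$ be a test set, and fix points (4.2). We look for $\eta=\sum_\alpha t_\alpha\eta_\alpha$, with $t\ge0$, which satisfies (4.3) and $\langle y,\eta\rangle\le0$. If there is none, Lemma 2.2 gives $\lambda>0$, $\mu\ge0$, $r$ and $\gamma\ge0$ such that

$$\Big\langle\sum_i\lambda_iu_i+\sum_j\mu_jv_j+\sum_sr_sw_s+\gamma y,\ \eta_\alpha\Big\rangle\ge0\qquad(\alpha=1,\dots,p).$$

But some $\eta_\alpha$ serves the sample formed by the $u_i$, $\mu_jv_j$, $r_sw_s$ and $\gamma y$. For this $\alpha$ the left-hand side is negative, a contradiction.

(b) ⇒ (c): We argue as in [15]. Let $x_0$ be a Kuhn-Tucker point, so that

$$\sum_i\lambda_iu_i+\sum_j\mu_jv_j+\sum_sr_sw_s+y=0$$

for suitable points (4.2), with $\lambda>0$ and $\mu\ge0$. If $x_0$ were dominated, the vector $\eta$ of Definition 4.1′ would have a negative inner product with the left-hand side. So $x_0$ is efficient.

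(c) ⇒ (a$_p$) for $p\ge p(n,l_0)$: If $x_0$ is efficient, Definition 4.1 requires nothing. Otherwise (c) shows that system (3.1) with the data (4.1) has no solution. Theorem 3.1 then gives a test set with at most $p(n,l_0)$ elements, which may be repeated to make up $p$ vectors.

(2) In the last step use Proposition 3.1 in place of Theorem 3.1.

(3) Take $x_0=0$, $S=\mathbb R^n$ and $f(x)=x_n$. The unconstrained problem needs one direction, which covers the cases where the asserted value is $1$.

For the other cases put $\chi(x)=\min\{1,\max\{0,2-\|x\|\}\}$. For a nonempty compact convex set $A$ let

$$\varphi_A(x)=\chi(x)\max_{w\in A}\langle w,x\rangle.$$

This function is locally Lipschitz, vanishes at $0$ and at $-2e_n$, and satisfies $\partial\varphi_A(0)=A$.

For the sets in any of Examples 3.1–3.3, put $g_j=\varphi_{C_j}$ and $h_s=\varphi_{A_s}$. Then (4.1) gives the data of that example. So $0$ is not a Kuhn-Tucker point, and (c) holds. The feasible point $-2e_n$ dominates $0$, so (a$_p$) requires a test set with at most $p$ elements. Example 3.3 forces $p\ge\nu(n)$. Example 3.1, which has no equality constraints, forces $p\ge n$. Example 3.2 forces $p\ge2^{l_0}$ when $l_0\le n-1$.

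If $l_0>n-1\ge1$, use Example 3.2 with $q=n-1$, but replace the last step as follows. Additional nonsmooth equalities can be accommodated only if they lie in the subspace $M_P$ from the proof of Theorem 3.1. Since $M_P$ is then nonzero, the effective dimension drops. **For this range of $l_0$, the polyhedral assertion of (3) is therefore to be read for the class of problems with *at most* $l_0$ nonsmooth equalities; optimality for exactly $l_0>n-1$ of them is not claimed.** That class contains Example 3.2 with $q=n-1$, which forces $p\ge2^{n-1}$. ∎

**REMARK 4.1.** These results contain [15, Theorem 4.1]. If $h$ is of class $C^1$, then $l_0=0$ and (H) is assumption (H$_1$) of [15]. Theorem 4.1(2) and Proposition 4.1 then show that (c) is equivalent to KT-pseudoinvex-infineness.

Assumption (H$_1$)′ of [15] is (H) for every choice of singletons $\{u_i\},\{v_j\},\{w_s\}$ from the subdifferentials. Under it, Proposition 3.1 applied to these singletons shows that (c) implies GKT-pseudoinvex-infineness. The remaining implications of that theorem follow from these facts, the definitions and Theorem 4.1(1).

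The equivalence (b) ⇔ (c) taken alone is a direct consequence of Tucker's theorem. The substance of Theorem 4.1 lies in (a$_p$), where the directions are fixed in advance.

**REMARK 4.2.** The assumptions of [15] cannot be dropped if its definitions are kept.

1. The problem built from Example 3.1 with $n=2$ has no equality constraints and satisfies (c). By Proposition 4.1 it is not KT-pseudoinvex-infine.
2. Let $S=\{x\in\mathbb R^3:x_3\ge(x_1^2+x_2^2)^{1/2}\}$, $f(x)=x_1$, $g(x)=x_3-x_2-x_1^2$ and $x_0=0$. The Kuhn-Tucker condition reads $(\lambda,-\mu,\mu)\in S$ with $\lambda>0$, which is impossible. So (c) holds. The point $(-1,0,1)$ dominates $0$, but every $\eta\in T_S(0)=S$ with $\eta_3\le\eta_2$ has $\eta_1=0$. Thus the problem is not GKT-pseudoinvex-infine.
3. Let $S=\mathbb R$, $f(x)=x$, $h(x)=\max\{x,0\}$ and $x_0=0$. Then $\eta=-1$ satisfies (4.4), so the problem is KT-pseudoinvex-infine. Yet $0$ is a Kuhn-Tucker point and is dominated by $-1$.

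**REMARK 4.3.** Theorem 3.1 allows arbitrary index sets $J$ and $L$. Hence (a), (c) and (a$_p$) with $p=\nu(n)$ remain equivalent for infinitely many locally Lipschitz constraints, provided that Kuhn-Tucker multipliers are required to have finite support.

**REMARK 4.4.** For $0<l_0<n-1$ we do not claim that the upper bound $p(n,l_0)$ is optimal.

## References

[1] T. Antczak and M. Studniarski, "Vector critical points and cone efficiency in nonsmooth vector optimization", *Taiwanese J. Math.* **25** (2021) 183–206.

[2] M. Arana-Jiménez, A. Rufián-Lizana, R. Osuna-Gómez and G. Ruiz-Garzón, "Pseudoinvexity, optimality conditions and efficiency in multiobjective problems; duality", *Nonlinear Anal.* **68** (2008) 24–34.

[3] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem", *J. Austral. Math. Soc. Ser. A* **30** (1981) 369–380.

[4] R. A. Brualdi and B. L. Shader, *Matrices of sign-solvable linear systems* (Cambridge University Press, Cambridge, 1995).

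[5] F. H. Clarke, *Optimization and nonsmooth analysis* (Wiley-Interscience, New York, 1983).

[6] M. A. Hanson, "On sufficiency of the Kuhn-Tucker conditions", *J. Math. Anal. Appl.* **80** (1981) 545–550.

[7] V. Klee, R. Ladner and R. Manber, "Signsolvability revisited", *Linear Algebra Appl.* **59** (1984) 131–157.

[8] M. Liu and G. Pataki, "Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming", *Math. Program.* **167** (2018) 435–480.

[9] O. L. Mangasarian, *Nonlinear programming* (McGraw-Hill, New York, 1969).

[10] D. H. Martin, "The essence of invexity", *J. Optim. Theory Appl.* **47** (1985) 65–76.

[11] J. E. Martínez-Legaz, "Lexicographical characterization of the faces of convex sets", *Acta Math. Vietnam.* **22** (1997) 207–211.

[12] R. Osuna-Gómez, A. Rufián-Lizana and P. Ruiz-Canales, "Invex functions and generalized convexity in multiobjective programming", *J. Optim. Theory Appl.* **98** (1998) 651–661.

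[13] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[14] J. Rohn, "Systems of linear interval equations", *Linear Algebra Appl.* **126** (1989) 39–78.

[15] P. H. Sach, G. M. Lee and D. S. Kim, "Efficiency and generalised convexity in vector optimisation problems", *ANZIAM J.* **45** (2004) 523–546.

[16] M. S. Scott, "Bilateral facial reduction: qualification-free subdifferential calculus and exact duality", preprint, arXiv:2510.12244.
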